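\documentclass[11pt]{article}
\usepackage{times}
\usepackage{indentfirst}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}

\newcommand{\PB}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\hb}{\widehat{b}}
\newcommand{\om}{\overline{m}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf \Large Stochastic stability and phase transition in a lattice of perfect integrate-and-fire inhibitory neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider perfect integrate-and-fire neurons at the sites of $\ZZ^d$. They are driven by independent Brownian motions with drift and exchange deterministic inhibitory signals, given by a symmetric kernel $b$ of finite range. We prove that a translation-invariant stationary regime with a finite mean exists if and only if $1/\hb$ is integrable, where $\hb$ is the Fourier transform of $b$. When $\hb>0$ we compute the mean potential exactly. When $\hb$ takes negative values and its zeros are non-degenerate, we show that every translation-invariant initial state with a finite mean leads to linear growth of the mean potential, and that a positive fraction of the neurons become almost silent. For nearest-neighbour inhibition the results cover all strengths and all dimensions. At the critical strength the network is stable for $d\geq 3$, while the time-averaged mean potential grows like $\log t$ for $d=2$ and like $t^{1/3}$ for $d=1$.
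\end{abstract}

\section{Introduction}

In the \textit{perfect integrate-and-fire} model, which goes back to Gerstein and Mandelbrot (1964), the distance from a neuron's membrane potential to its threshold moves as a Brownian motion with a negative drift. We call this distance the potential. When it reaches zero, the neuron spikes and is reset. In an \textit{inhibitory} network, a spike also pushes the potentials of other neurons away from zero. There is no leak to bring them back, so an active group of neurons may drive the potentials of the others to infinity.

Prasolov (2018) proved Harris positive recurrence for a finite network of this kind, with L\'evy noise and random signals, when each neuron sends the same mean signal to all the others and this mean is smaller than its mean reset level. He also pointed out that other signal matrices can produce \textit{partial stability}, in which only a subset of the neurons, possibly random, stays active. The same phenomenon is central to the \textit{hourglass} model of Cottrell (1992), where the randomness comes from the resets. She placed the neurons on a grid and showed that weak inhibition gives a stationary regime, whereas strong inhibition divides the network into active and inactive neurons. Finite hourglass networks were studied further by Fricker \textit{et al.} (1994), Last and Stamer (1999) and Cottrell and Turova (2000). Karpelevich \textit{et al.} (1995) analysed the case of symmetric mean signals and described the limiting patterns, called traps. The existence of a critical strength of inhibition in a finite network, and its relation to the signal matrix, come from this line of work.

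It is natural to ask what happens to this transition in an infinite network. The fluid approximation is not available there, since the state has infinite norm. Nor can instability be deduced from a rare excursion into a trap: the whole lattice cannot be expected to make such an excursion, and a pattern formed in a finite region may be destroyed from outside. In addition, the spectrum of the signal operator becomes continuous, so that the behaviour at the critical point may depend on the dimension.

We answer the question for Brownian noise and deterministic signals, described by a symmetric kernel $b$ of finite range on $\ZZ^d$. We work with translation-invariant laws, and by stability we mean the existence of a stationary regime with a finite mean. Theorem~\ref{thr:criterion} states that the network is stable if and only if
$$g=\int_{\TT^d}\frac{dk}{|\hb(k)|}<\infty ,$$
and expresses the mean potential through $g$ when $\hb>0$. Theorem~\ref{thr:pattern} shows that, if $\hb$ takes negative values and has non-degenerate zeros, the network separates into active and almost silent neurons. This happens from every translation-invariant initial state with a finite mean, including a constant one. Theorem~\ref{thr:critical} gives growth rates at the critical point in dimensions one and two.

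Several related infinite systems have been studied. Goncalves (2021) considers inhibitory neurons on $\ZZ$ whose spiking intensities are bounded away from zero and infinity, and obtains ergodicity by perfect simulation when the two bounds are close enough. A lower bound on the intensity rules out silent neurons. Ferrari \textit{et al.} (2018) prove a phase transition of contact-process type for excitatory neurons. The closest work in spirit is that of Sankararaman \textit{et al.} (2019) on interfering queues on $\ZZ^d$. They use rate conservation to obtain a stability condition and an exact mean, and they prove necessity of their condition for monotone kernels in dimension one. Their analysis uses monotonicity of the dynamics, which inhibitory networks lack in general. To our knowledge, no necessary and sufficient stability condition was known for an infinite inhibitory integrate-and-fire network.

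Our starting point is also a rate conservation identity, for a quadratic energy. Most of the work concerns instability. Spikes have almost no effect on the Fourier modes near the zeros of $\hb$, and we show that noise in these modes forces the time-averaged mean potential to grow at least like $\sqrt{\log t}$. The energy identity then yields a differential inequality, similar to the one behind the convergence of fictitious play (Monderer and Shapley (1996)), which amplifies slow growth into linear growth. A direct estimate of the error in this inequality is again of order $\sqrt{\log t}$, which is not sufficient. We improve it by showing that a bounded field annihilated by the signal operator is uncorrelated with the Gaussian waves carried by the curved part of the zero set of $\hb$. This step uses the convolution structure of Gaussian spectra, familiar from ergodic theory (Cornfeld \textit{et al.} (1982), Chapter 14).

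Section~\ref{sect:model} contains the model, the theorems and the lemmas on which they rest. The auxiliary lemmas are proved in Section~\ref{sect:aux}, the three main lemmas in Sections~\ref{sect:balance} and~\ref{sect:response}, and the theorems in Section~\ref{sect:theorems}. The construction of the process is given in the Appendix.

\section{Model and results}\label{sect:model}

Fix $d\geq1$, $\nu>0$, $\sigma>0$ and a finitely supported function $b:\ZZ^d\to[0,\infty)$ with $b(x)=b(-x)$ and $H=b(0)>0$. A spike of neuron $y$ adds $b(x-y)$ to the potential of neuron $x$. In particular, $H$ is the reset level. Put $(Bf)_x=\sum_y b(x-y)f_y$. Let $W_x$, $x\in\ZZ^d$, be independent standard Brownian motions, and let $M_x=\sigma W_x$ and $X_x(t)=-\nu t+M_x(t)$. If $z_x$ is the initial potential and $\eta_x(t)$ is the number of spikes of neuron $x$ in $(0,t]$, then
\begin{equation}\label{eq:dynamics}
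Z_x(t)=z_x+X_x(t)+(B\eta(t))_x,\qquad x\in\ZZ^d .
\end{equation}
We call a triple $(z,W,\eta)$ a \textit{network} if the following conditions hold.
\begin{itemize}
\item Its law is invariant under translations of $\ZZ^d$, and $\E z_0<\infty$. For each $s\geq0$, the family $W(s+\cdot)-W(s)$ is independent of $z$ and of the paths of $W$ and $\eta$ up to time $s$.
\item Each $\eta_x$ is right-continuous, non-decreasing and integer-valued, with $\eta_x(0)=0$.
\item We have $Z_x(t)\geq0$ for all $t$, and $Z_x(t)=H$ whenever $\eta_x$ jumps at $t$.
\end{itemize}
By the last condition, at a jump of $\eta_x$ we have $Z_x(t-)=0$, the jump has size one, and no other neuron $y$ with $b(x-y)>0$ spikes at the same time. A network is \textit{stationary} if the law of
$$\big(Z(s),\ W(s+\cdot)-W(s),\ \eta(s+\cdot)-\eta(s)\big)$$
does not depend on $s$. Note that a finite mean is part of the definition.

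\begin{Lemma}\label{lem:existence}
Let $z$ be a translation-invariant field, independent of $W$, with $\E z_0<\infty$ and $z_0\geq z_*$ a.s.\ for a constant $z_*>0$. Then there is an a.s.\ unique $\eta$ such that $(z,W,\eta)$ is a network.
\end{Lemma}

The results below hold for all networks, whether or not they arise from this lemma. Let $dk$ be the normalised Lebesgue measure on $\TT^d=(\mathbb{R}/2\pi\ZZ)^d$. Define
$$\hb(k)=\sum_x b(x)\cos(k\cdot x),\qquad r=\frac{\nu}{\hb(0)},\qquad g(\eps)=\int\frac{dk}{|\hb(k)|+\eps},\qquad g=g(0)\in(0,\infty].$$
The constant $r$ is the spike rate that balances the drift. For a given network, put
$$m(t)=\E Z_0(t),\qquad I(t)=\int_0^t m(s)\,ds,\qquad \om(t)=\frac{I(t)}{t}.$$
The letters $c$ and $C$ denote positive constants which may change from line to line and may depend on $d,b,\nu,\sigma$ and the network.

\begin{Theorem}\label{thr:criterion}
The following statements are equivalent:
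\begin{enumerate}
\item[(a)] $g<\infty$;
\item[(b)] there exists a stationary network;
\item[(c)] $\om$ is bounded for some network;
\item[(d)] $\om$ is bounded for every network.
\end{enumerate}
If they fail, every network satisfies $\om(t)\geq c\sqrt{\log t}$ for large $t$. If they hold, then $\hb\geq0$, and in every stationary network the spike rate $\rho_x=\lim_{t\to\infty}\eta_x(t)/t$ exists a.s.\ and satisfies
\begin{equation}\label{eq:weighted_mean}
\E[\rho_0Z_0(t)]=\frac{rH+\sigma^2g}{2}.
\end{equation}
If $\hb>0$ everywhere, then $\rho_x=r$ a.s.\ in every stationary network, and every network satisfies
\begin{equation}\label{eq:mean}
\lim_{t\to\infty}\om(t)=\frac H2+\frac{\sigma^2g}{2r}.
\end{equation}
\end{Theorem}

\begin{Remark}
Stability does not require the total signal $\sum_{x\neq0}b(x)$ to be smaller than $H$. For $d=1$ and $b(x)=\max(n-|x|,0)+\mathbf{1}\{x=0\}$ we have $\hb\geq1$, while the total signal is $n^2-n$ and $H=n+1$.
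\end{Remark}

For the next result we need a non-degeneracy condition:
\begin{equation}\label{eq:ND}
\text{at each zero of $\hb$, either $\nabla\hb\neq0$, or $d\geq3$ and the Hessian of $\hb$ is non-singular.}
\end{equation}
A trigonometric polynomial has finitely many critical values. Hence, if we fix $H$ and multiply all signals $b(x)$, $x\ne0$, by a factor $a>0$, then \eqref{eq:ND} holds for all but finitely many $a$.

Recall that a translation-invariant square-integrable field $f$ has a \textit{spectral measure} $\mu_f$, defined by $\E f_0f_x=\int e^{ik\cdot x}\mu_f(dk)$.

\begin{Theorem}\label{thr:pattern}
Assume that $\hb$ takes a negative value and satisfies \eqref{eq:ND}. Then, for every network, the limit $\gamma=\lim_{t\to\infty}m(t)/t$ exists and is strictly positive. There is $c>0$ such that, for every $\delta>0$,
\begin{equation}\label{eq:split}
\begin{split}
&\liminf_{t\to\infty}\PB\{Z_0(t)\geq ct,\ \eta_0(t)\leq\delta t\}\geq c,\\
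&\liminf_{t\to\infty}\PB\{Z_0(t)\leq\delta t,\ \eta_0(t)\geq ct\}\geq c .
\end{split}
\end{equation}
Moreover, the spectral measure of the field $\eta(t)/t-r$ gives mass at least $c$ to the set $\{\hb<0\}$ for all large $t$.
\end{Theorem}

By translation invariance, the probabilities in \eqref{eq:split} are expected spatial densities. So a positive fraction of the neurons are almost silent during $[0,t]$, another positive fraction are active, and the spike rates form a spatial pattern of non-vanishing amplitude.

We write $f_1\asymp f_2$ if $cf_2\leq f_1\leq Cf_2$ for large values of the argument.

\begin{Theorem}\label{thr:critical}
Assume that $\hb\geq0$ and that $\hb$ has a zero. Then the following holds for every network.
\begin{enumerate}
\item[(a)] If $d=1$ and the highest order of a zero of $\hb$ is $2p$, then $\om(t)\asymp t^{(2p-1)/(4p-1)}$.
\item[(b)] If $d=2$ and the Hessian of $\hb$ is non-singular at each zero, then $\om(t)\asymp\log t$.
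\end{enumerate}
\end{Theorem}

\begin{Corollary}\label{cor:nn}
Let $b(x)=a>0$ for the $2d$ nearest neighbours of the origin, let $b(x)=0$ for all other $x\neq0$, and put $a_c=H/(2d)$.
\begin{enumerate}
\item[(a)] If $a<a_c$, then a stationary network exists, and its mean potential equals
$$\frac H2+\frac{\sigma^2(H+2da)}{2\nu}\int\frac{dk}{H+2a(\cos k_1+\dots+\cos k_d)} .$$
As $a\uparrow a_c$, this expression stays bounded if and only if $d\geq3$.
\item[(b)] If $a=a_c$, then a stationary network exists if and only if $d\geq3$. We have $\om(t)\asymp t^{1/3}$ for $d=1$ and $\om(t)\asymp\log t$ for $d=2$.
\item[(c)] If $a>a_c$, then the conclusions of Theorem~\ref{thr:pattern} hold in every dimension.
\end{enumerate}
\end{Corollary}

\begin{Remark}\label{rem:scope}
We do not prove that the stationary network is unique, and we do not exclude stationary regimes with an infinite mean when $g=\infty$. Theorem~\ref{thr:pattern} does not assert that the set of almost silent neurons converges as $t\to\infty$. Random signals and L\'evy noise, which Prasolov (2018) allows in a finite network, are not treated here.
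\end{Remark}

The proofs have three main steps. Put
$$u_x(t)=\eta_x(t)-rt,\qquad V_x(t)=Z_x(t)-z_x,$$
so that \eqref{eq:dynamics} becomes
\begin{equation}\label{eq:centred}
V(t)=M(t)+Bu(t).
\end{equation}
Inside expectations and norms, a field without a site index is evaluated at the origin. The response of a neuron's spike count to its own noise is measured by
$$\chi(t)=-\frac{\E[u(t)M(t)]}{\sigma^2t}.$$
The first step is an exact identity.

\begin{Lemma}\label{lem:balance}
For every network and every $t>0$,
\begin{equation}\label{eq:energy}
2rI(t)=H\,\E\eta(t)-\E\big[u(t)\big(Bu(t)+2z+2M(t)\big)\big].
\end{equation}
Equivalently,
\begin{equation}\label{eq:balance}
\E\big[\eta(t)(Z(t)+z)\big]=H\,\E\eta(t)+\sigma^2t\chi(t)+r\big(tm(t)+tm(0)-2I(t)\big).
\end{equation}
\end{Lemma}

The second step shows that spikes cannot compensate for the noise near the zeros of $\hb$.

\begin{Lemma}\label{lem:lower}
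For every network and every $T\geq2$, we have $g(T^{-1/2})\leq C(1+\om(T))\sqrt{\log T}$.
\end{Lemma}

The third step controls the term $\chi(t)$ in \eqref{eq:balance} when $\hb$ changes sign.

\begin{Lemma}\label{lem:response}
Assume \eqref{eq:ND}. If $m(t)=o(t)$, then $\chi(t)=o\big(m(t)+\sqrt{\log t}\big)$ as $t\to\infty$.
\end{Lemma}

\subsection{Fourier multipliers and auxiliary results}

For a function $F$ on $\TT^d$, let $\check F(x)=\int F(k)e^{ik\cdot x}dk$. For real and even $F$, put
$$(F\star f)_x=\sum_y\check F(x-y)f_y,$$
so that $Bf=\hb\star f$. If $F$ is smooth and the fields $f,f'$ are square-integrable and jointly translation-invariant, then $\check F$ is summable and
$$\E[(F\star f)f']=\E[f(F\star f')],\qquad \E(F\star f)^2=\int F^2d\mu_f .$$
The field $F\star M(t)$ is defined for any real even $F\in L^2$. It is centred Gaussian with spectral measure $\sigma^2tF^2dk$, and $\E[M(t)(F\star M(t))]=\sigma^2t\int F\,dk$.

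Let $D(s,t)$ be the difference between the maximum and the minimum of $W_0$ on $[s,t]$. We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

\begin{Lemma}\label{lem:bounds}
\textup{(a)} For $0\leq s<t$,
\begin{equation}\label{eq:spikes}
\eta_0(t)-\eta_0(s)\leq1+\frac{\nu(t-s)+\sigma D(s,t)}{H}.
\end{equation}
Consequently, $\|u(t)\|_p+\|V(t)\|_p\leq C_p(1+t)$ for $1\le p<\infty$, and $|m(t)-m(s)|\leq C(1+t-s)$.

\textup{(b)} Let $Q$ and $Y$ be random variables with $\|Q\|_2\leq A$, where $A\geq2$, and $\PB\{|Y|>y\}\leq4e^{-y^2/8}$ for $y>0$. Then
$$\E|QY|\leq C(1+\E|Q|)\sqrt{\log A}.$$

\textup{(c)} For $t\geq2$ and real even $F\in L^2$,
\begin{align}
\E\big|V(t)\,(F\star M(t))\big|&\leq C(1+m(t))\Big(t\log t\int F^2dk\Big)^{1/2},\label{eq:levelone}\\
\E\big[(Z(t)+z)D(0,t)\big]&\leq C(1+m(t))\sqrt{t\log t}.\label{eq:ZD}
\end{align}
\end{Lemma}

\begin{Lemma}\label{lem:compact}
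If a network has $L=\liminf_{t\to\infty}\om(t)<\infty$, then there is a stationary network with mean potential at most $L$.
\end{Lemma}

\begin{Lemma}\label{lem:dichotomy}
If $g<\infty$, then $\hb\geq0$ and $\int\hb^{\,-1-\alpha}dk<\infty$ for some $\alpha\in(0,1)$. If $g=\infty$, then $g(\eps)\geq c\log(1/\eps)$ for small $\eps>0$.
\end{Lemma}

The last auxiliary result divides the zero set $\Sigma=\{\hb=0\}$ into a flat part and a curved part. Fix a smooth even function $\psi:\mathbb{R}\to[0,1]$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\pi_\eps=\psi(\hb/\eps)$.

\begin{Lemma}\label{lem:geometry}
Assume \eqref{eq:ND}. There are $\eps_0>0$ and disjoint symmetric open sets $U_1,U_2\subset\TT^d$ covering $\{|\hb|\leq4\eps_0\}$ such that the smooth even functions $\pi^j_\eps=\pi_\eps\mathbf{1}_{U_j}$, $0<\eps\leq2\eps_0$, have the following properties.
\begin{enumerate}
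\item[(a)] The set $\{|\hb|\leq\eps\}$ has measure at most $C\eps$. The integrals $\int(1-\pi_\eps)\hb^{-1}dk$ and $\int(\pi^1_\eps-\pi^1_{\eps'})\hb^{-1}dk$ are bounded uniformly in $\eps,\eps'\in(0,2\eps_0]$.
\item[(b)] We have $\sum_x|\check\pi^1_\eps(x)|\leq C$.
\item[(c)] As $\eps\to0$, the measures $\eps^{-1}(\pi^2_\eps)^2dk$ converge weakly to a finite measure $\kappa$, and the convolution $\kappa*\kappa$ is absolutely continuous.
\end{enumerate}
\end{Lemma}

\section{Proofs of auxiliary results}\label{sect:aux}

\subsection{Proof of Lemma~\ref{lem:bounds}}

Suppose that neuron $0$ has $n\geq1$ spikes in $(s,t]$. Its potential equals $H$ at both the first and the last of them, and all signals are non-negative. Hence $0\geq H(n-1)-\nu(t-s)-\sigma D(s,t)$, which is \eqref{eq:spikes}. The rest of (a) follows from \eqref{eq:centred}.

For (b), take $y=6\sqrt{\log A}$. By H\"older's inequality,
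$$\E|QY|\leq y\,\E|Q|+\|Q\|_2\|Y\|_4\,\PB\{|Y|>y\}^{1/4}\leq y\,\E|Q|+CAe^{-y^2/32}\leq y\,\E|Q|+C .$$

The tail condition in (b) holds for a centred Gaussian variable of variance at most one and, by the reflection principle, for $D(0,t)/\sqrt t$. Apply (b) with $Q=V_0(t)$ and $A=Ct$, noting that $\E|V(t)|\leq m(t)+m(0)$. This gives \eqref{eq:levelone}. It also gives \eqref{eq:ZD}, because $Z(t)+z=V(t)+2z$ and $z$ is independent of $W$. \qed

\subsection{Proof of Lemma~\ref{lem:compact}}

Choose $T_n\to\infty$ with $\om(T_n)\to L$. Let $(z^n,W^n,\eta^n)$ be the network restarted at an independent time, uniformly distributed on $[0,T_n]$. We regard $\eta^n_x$ as a counting measure on $[0,\infty)$, with the vague topology. We use locally uniform convergence for $W^n_x$ and the product topology over $x$. The sequence is tight, by \eqref{eq:spikes} and because $\E z^n_0=\om(T_n)$. Passing to a subsequence and using the Skorokhod representation, we may assume that it converges a.s.\ to a triple $(z^*,W^*,\eta^*)$. This triple is translation-invariant, and $\E z_0^*\leq L$ by Fatou's lemma.

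For fixed $s\geq0$ and $\delta>0$ and all large $n$,
$$\E[\eta^n(s+\delta)-\eta^n(s)]\leq\frac{\delta}{T_n}\E\eta(T_n+s+\delta)\leq C\delta .$$
So $\eta^*_x$ has a.s.\ no atom at any given time, including zero, and $\eta^n_x(s)\to\eta^*_x(s)$ a.s.\ for each $s$. Define $Z^*$ by \eqref{eq:dynamics}. The inequality $Z^*\geq0$ and the independence of future increments pass to the limit. Shifting the uniform time by $s$ changes its law by at most $s/T_n$ in total variation, so the limit is stationary.

It remains to check the condition at spikes. Let $\eta^*_x$ jump at $t$. Then $\eta^n_x$ jumps at some times $t_n\to t$. At time $t_n$, every neuron $y$ with $b(x-y)>0$, including $x$, has potential at least $\min\{b(w):b(w)>0\}$. The paths $X^n_y$ are locally equicontinuous. Hence there is a random $\delta>0$, independent of $n$, such that none of these neurons spikes in $(t_n,t_n+\delta]$. On this interval $Z^n_x(s)=H+X^n_x(s)-X^n_x(t_n)$. Therefore $Z^*_x(s)=H+X^*_x(s)-X^*_x(t)$ for almost all $s\in(t,t+\delta)$, and right-continuity gives $Z^*_x(t)=H$. \qed

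\subsection{Proof of Lemma~\ref{lem:dichotomy}}

Suppose that $\hb(k)<0$ for some $k$. Since $\hb(0)>0$, every small translate of a segment from $0$ to $k$ contains a zero of $\hb$. As $\hb$ is Lipschitz, $1/|\hb|$ has an infinite integral along each such segment. Thus $g=\infty$.

For the other claims we use Hironaka's resolution theorem, in the form stated by Atiyah (1970). Let $f\not\equiv0$ be real-analytic near a point. Then a neighbourhood of this point is the image of an analytic manifold under a proper analytic map $\Phi$, which is an isomorphism over $\{f\neq0\}$. Around every point of the manifold there are coordinates $y$ in which $f\circ\Phi$ and the Jacobian of $\Phi$ equal $\prod y_i^{a_i}$ and $\prod y_i^{h_i}$, respectively, up to non-vanishing analytic factors.

Apply this to $\hb$. By compactness, finitely many such charts suffice, and $\int|\hb|^{-s}dk<\infty$ if and only if $h_i-sa_i>-1$ for all $i$ in all charts. If these strict inequalities hold for $s=1$, then they hold for some $s\in(1,2)$. Otherwise $a_i\geq h_i+1$ for some $i$ in some chart. Keeping the other coordinates of this chart in a fixed box away from zero, we obtain, for a small fixed $\delta>0$ and all small $\eps$,
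$$g(\eps)\geq c\int_{\eps^{1/a_i}}^{\delta}\frac{y^{h_i}\,dy}{y^{a_i}+\eps}\geq\frac c2\int_{\eps^{1/a_i}}^{\delta}\frac{dy}{y}.$$
The right-hand side is of order $\log(1/\eps)$. \qed

\subsection{Proof of Lemma~\ref{lem:geometry}}

Call a zero of $\hb$ \textit{flat} if $\hb$, viewed as a function on $\mathbb{R}^d$, vanishes on an affine hyperplane through it. For $d=1$ every zero is flat. A non-singular quadratic form in $d\geq3$ variables cannot vanish on a hyperplane, so \eqref{eq:ND} implies that $\nabla\hb\neq0$ at every flat zero.

The closure in $\TT^d$ of such a hyperplane is a coset of a subtorus. Its dimension is $d-1$, since $\hb\not\equiv0$. It consists of flat zeros, so by the implicit function theorem it is a connected component of $\Sigma$. The set $\Sigma$ is compact and, by the implicit function theorem and the Morse lemma, locally connected. Hence it has finitely many components. Let $\Sigma_1$ be the union of the flat components and let $\Sigma_2=\Sigma\setminus\Sigma_1$.

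Choose small disjoint symmetric neighbourhoods $U_j$ of $\Sigma_j$. We may assume that $U_1$ is a union of disjoint tubes around the flat components, and that all critical points of $\hb$ in $U_1\cup U_2$ belong to $\Sigma$. Then choose $\eps_0$ so that $\{|\hb|\leq4\eps_0\}\subset U_1\cup U_2$.

\textbf{Part (a).} Let $\varphi$ be smooth with compact support in $U_1\cup U_2$. By the principle of stationary phase (Stein (1993), Chapter VIII), the integral $\int e^{i\tau\hb}\varphi\,dk$ decays faster than any power of $|\tau|$ if the support of $\varphi$ contains no critical points, and it is $O(|\tau|^{-d/2})$ if all critical points there are non-degenerate. By \eqref{eq:ND}, it is $O(|\tau|^{-3/2})$ in all cases. Consequently, the image of the measure $\varphi\,dk$ under $\hb$ has a bounded density $p_\varphi$ which is H\"older continuous of order $1/4$.

Take such functions $\varphi_j\geq0$, supported in $U_j$ and equal to $1$ on $U_j\cap\{|\hb|\leq4\eps_0\}$. Boundedness of $p_{\varphi_j}$ gives the first claim. Since $\psi$ is even,
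$$\int\frac{\pi^j_\eps-\pi^j_{\eps'}}{\hb}\,dk=\int_{-4\eps_0}^{4\eps_0}\big(\psi(\lambda/\eps)-\psi(\lambda/\eps')\big)\frac{p_{\varphi_j}(\lambda)-p_{\varphi_j}(0)}{\lambda}\,d\lambda ,$$
and this is bounded for $j=1,2$. The remaining claim follows by writing $1-\pi_\eps=(1-\pi_{\eps_0})+\sum_j(\pi^j_{\eps_0}-\pi^j_\eps)$.

\textbf{Part (b).} Let $F$ be the restriction of $\pi_\eps$ to one tube, extended by zero. An automorphism of $\TT^d$ only permutes the Fourier coefficients, so we may assume that the flat component is $\{k_1=\theta\}$. In the tube, $\hb(k)=(k_1-\theta)q(k)$ with $q$ smooth and bounded away from zero. Thus $F$ is supported in $\{|k_1-\theta|\leq C\eps\}$, and $|\partial^\beta F|\leq C\eps^{-\beta_1}$ for $\beta\in\{0,1\}^d$. Put $w(x)=(1+\eps^2x_1^2)\prod_{i\geq2}(1+x_i^2)$. Then $\sum_x1/w(x)\leq C/\eps$, and Parseval's identity gives
$$\sum_xw(x)|\check F(x)|^2=\sum_{\beta\in\{0,1\}^d}\eps^{2\beta_1}\int|\partial^\beta F|^2dk\leq C\eps .$$
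By the Cauchy--Schwarz inequality, $\sum_x|\check F(x)|\leq C$.

\textbf{Part (c).} For smooth $\varphi$ we have
$$\eps^{-1}\int(\pi^2_\eps)^2\varphi\,dk\to p_{\varphi\varphi_2}(0)\int\psi^2d\lambda .$$
So the weak limit $\kappa$ exists, is finite and is carried by $\Sigma_2$. On the regular part of $\Sigma_2$, the coarea formula shows that $\kappa$ is a constant multiple of surface measure divided by $|\nabla\hb|$.

There are finitely many singular zeros. Near each of them, $\hb$ is a non-singular quadratic form $q(y)$ in Morse coordinates, and $d\geq3$. The argument of part (a), applied to $q$, gives $\mathrm{vol}\{|q|\leq s,\ |y|\leq1\}\leq Cs$. By scaling, $\mathrm{vol}\{|q|\leq2\eps,\ |y|\leq\delta\}\leq C\eps\delta^{d-2}$. Hence $\kappa$ has no atom at a singular zero.

The regular part of $\Sigma_2$ is a countable union of connected analytic hypersurfaces. None of them has a constant normal direction. Indeed, $\hb$ would otherwise vanish on an open piece of a hyperplane, and so on the whole hyperplane. Let $S$ and $S'$ be two of these hypersurfaces, possibly equal. The pairs $(k,k')\in S\times S'$ with parallel normals form a proper analytic subset of a connected analytic manifold, and therefore a null set. Outside this set the map $(k,k')\mapsto k+k'$ is a submersion into $\TT^d$. It follows that the image of $\kappa\otimes\kappa$ under this map is absolutely continuous. \qed

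\section{Proofs of Lemmas~\ref{lem:balance} and~\ref{lem:lower}}\label{sect:balance}

\subsection{Proof of Lemma~\ref{lem:balance}}

At a jump of $u_0$, the process $(Bu)_0$ jumps by exactly $H$. Integration by parts gives
$$u_0(t)(Bu(t))_0=\int_0^t(Bu(s-))_0\,du_0(s)+\int_0^tu_0(s-)\,d(Bu(s))_0+H\eta_0(t).$$
By translation invariance, $\E\int_0^t u_0(s-)\,du_y(s)=\E\int_0^t u_{-y}(s-)\,du_0(s)$. Since $b$ is symmetric, the two integrals in the display have the same mean.

Next, $u_0(t)M_0(t)$ is the sum of $\int_0^tM_0\,du_0$ and the centred stochastic integral $\int_0^tu_0(s-)\,dM_0(s)$. Also $u_0(t)z_0=\int_0^tz_0\,du_0$. All these terms are integrable, by \eqref{eq:spikes} and the independence of $z$ and $W$. Adding them, we get
$$\E\big[u(t)\big(Bu(t)+2z+2M(t)\big)\big]=2\,\E\int_0^tZ_0(s-)\,du_0(s)+H\,\E\eta(t).$$
Spikes occur only when $Z_0(s-)=0$, so the last integral equals $-r\int_0^tZ_0(s)\,ds$. This proves \eqref{eq:energy}. To obtain \eqref{eq:balance}, substitute $Bu+2z+2M=Z+z+M$, and replace $u$ by $\eta-rt$ in the product with $Z+z$. \qed

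\subsection{Proof of Lemma~\ref{lem:lower}}

We test \eqref{eq:centred} against an auxiliary Ornstein--Uhlenbeck field. Let $\eps=T^{-1/2}$, $G=g(\eps)$ and $F=|\hb|+\eps$. Let $\ell=\theta G$, where the constant $\theta>0$ is chosen below. Define
$$P(t)=\int_0^t\big(F^{-1}e^{-F(t-s)/\ell}\big)\star dW(s),\qquad Y(t)=\int_0^t\big(\ell^{-1}e^{-F(t-s)/\ell}\big)\star dW(s).$$
These are adapted centred Gaussian fields, and $dP=-Y\,dt+F^{-1}\star dW$. For $t\leq T$, the It\^o isometry and the bound $G\leq1/\eps$ give
\begin{equation}\label{eq:OU}
\E Y(t)^2\leq\frac{G}{2\ell}=\frac1{2\theta},\qquad \E(BP(t))^2\leq\frac{\ell G}2=\frac{\theta G^2}{2},\qquad \E P(t)^2\leq\frac{tG}{\eps}\leq T^2 .
\end{equation}
The covariation of $M_0$ and $P_0$ at time $t$ is $\sigma Gt$. Apply It\^o's formula to $V_0P_0$, and use translation invariance to move $B$ from $u$ to $P$, as in the previous proof. We obtain
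\begin{equation}\label{eq:test}
\E[V(t)P(t)]+\int_0^t\E[V(s)Y(s)]\,ds=\sigma Gt+\E\int_0^t(BP(s))_0\,du_0(s).
\end{equation}

We estimate the last term on unit intervals. The martingale part of $(BP)_0$ has variance $\int\hb^2F^{-2}dk\leq1$ per unit time, and its drift has $L^2$ norm at most $\hb(0)/\sqrt{2\theta}$. By \eqref{eq:OU} and Doob's inequality, the supremum of $|(BP)_0|$ over a unit interval has $L^2$ norm at most $\sqrt\theta G+C_\theta$, where $C_\theta$ does not depend on $T$. By \eqref{eq:spikes}, the total variation of $u_0$ on a unit interval has $L^2$ norm at most a constant $C_0$. Hence the last term of \eqref{eq:test} is at most $C_0(t+1)(\sqrt\theta G+C_\theta)$ in absolute value.

Fix $\theta$ with $C_0\sqrt\theta\leq\sigma/8$. If $G<8C_0C_\theta/\sigma$, the lemma is trivial. Otherwise, for $1\leq t\leq T$,
$$\frac{\sigma Gt}{2}\leq\E|V(t)P(t)|+\int_0^T\E|V(s)Y(s)|\,ds .$$
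By \eqref{eq:OU} and Lemma~\ref{lem:bounds}(b) with $A=CT$, the right-hand side is at most
$$CT\sqrt{\log T}\,\big(1+m(t)+\om(T)\big).$$
Integrating over $t\in[1,T]$ and dividing by $T^2$ completes the proof. \qed

\section{Proof of Lemma~\ref{lem:response}}\label{sect:response}

Fix $K\geq1$. For large $t$, put
$$\eps=\frac{K\log t}{t},\qquad \eps'=\frac{\sqrt{\log t}}{t},\qquad h=\frac{1-\pi_\eps}{\hb},\qquad h'=\frac{\pi^1_\eps-\pi^1_{\eps'}}{\hb}.$$
The functions $h$ and $h'$ are smooth and even, and $1=\hb h+\hb h'+\pi^1_{\eps'}+\pi^2_\eps$. We omit the argument $t$ from the fields. Since $Bu=V-M$,
\begin{equation}\label{eq:decomposition}
\begin{split}
\E[uM]={}&-\sigma^2t\int(h+h')\,dk+\E[V(h\star M)]+\E[V(h'\star M)]\\
&+\E[u(\pi^1_{\eps'}\star M)]+\E[u(\pi^2_\eps\star M)].
\end{split}
\end{equation}
We bound the five terms in turn. The constants $C$ do not depend on $K$.

\textbf{Part 1. Modes away from the zero set.} The first term is $O(t)$ by Lemma~\ref{lem:geometry}(a). The volume bound in that lemma, summed over dyadic ranges of $|\hb|$, gives $\int h^2dk\leq C/\eps$ and $\int (h')^2dk\leq C/\eps'$. So \eqref{eq:levelone} yields
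\begin{equation}\label{eq:far}
|\E[V(h\star M)]|\leq C(1+m(t))\sqrt{\frac{t\log t}{\eps}}=\frac{Ct(1+m(t))}{\sqrt K}.
\end{equation}

\textbf{Part 2. Modes near the flat components.} Let $Q=\pi^1_{2\eps}\star V$. As $h'=h'\pi^1_{2\eps}$, the third term equals $\E[Q(h'\star M)]$. Lemma~\ref{lem:geometry}(b) gives $\E|Q|\leq C(1+m(t))$. We also have $Q=\pi^1_{2\eps}\star M+(\hb\pi^1_{2\eps})\star u$ and $|\hb\pi^1_{2\eps}|\leq4\eps$, so that
$$\|Q\|_2\leq C\sqrt{t\eps}+4\eps\|u\|_2\leq CK\log t .$$
Lemma~\ref{lem:bounds}(b) now gives
$$|\E[V(h'\star M)]|\leq C(1+m(t))\sqrt{\log(CK\log t)}\,\sqrt{t/\eps'}=o\big(t(1+m(t))\big).$$
By the Cauchy--Schwarz inequality, the fourth term is at most $Ct\sqrt{t\eps'}=Ct(\log t)^{1/4}$ in absolute value.

\textbf{Part 3. Modes near the curved components.} Put
$$v^t=\frac{u(t)}{t},\qquad \Gamma^t=\frac{\pi^2_\eps\star M(t)}{\sqrt{t\eps}} .$$
The fifth term equals $t\sqrt{K\log t}\;\E[v^t\Gamma^t]$. We claim that $\E[v^t\Gamma^t]\to0$.

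All moments of $v^t_0$ and $\Gamma^t_0$ are bounded as $t\to\infty$. It therefore suffices to show that $\E[v\Gamma]=0$ for every subsequential limit $(v,\Gamma)$ of $(v^t,\Gamma^t)$ in the sense of finite-dimensional distributions. Such a limit is jointly translation-invariant and has three further properties.
\begin{itemize}
\item By \eqref{eq:spikes}, $-r\leq v_x\leq\nu/H-r$ a.s.
\item We have $\E|Bv^t|\leq(m(t)+m(0)+\sigma\sqrt t)/t\to0$, so $Bv=0$. Thus $\mu_v$ is carried by $\Sigma$, which is a Lebesgue null set.
\item By Lemma~\ref{lem:geometry}(c), $\Gamma$ is a centred Gaussian field with spectral measure $\sigma^2\kappa$.
\end{itemize}

If $\kappa=0$, there is nothing to prove. Otherwise let $s^2=\E\Gamma_0^2$, let $\mathrm{He}_n$ be the $n$-th Hermite polynomial, and put $f_x=\mathrm{He}_n(\Gamma_x/s)$. Then $\E f_0f_x=n!\,(\E\Gamma_0\Gamma_x/s^2)^n$, so $\mu_f$ is a multiple of the convolution power $\kappa^{*n}$. For $n\geq2$ this measure is absolutely continuous. Since $\pi_\delta\star v=v$ for every $\delta>0$, we get
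$$|\E[vf]|=|\E[v(\pi_\delta\star f)]|\leq\|v\|_2\Big(\int\pi_\delta^2\,d\mu_f\Big)^{1/2}\longrightarrow\|v\|_2\,\mu_f(\Sigma)^{1/2}=0\quad\text{as $\delta\to0$.}$$
The Hermite expansion of $\E[v_0\mid\Gamma_0]$ therefore has no terms of degree two or more. So this conditional expectation is an affine function of a non-degenerate Gaussian variable. It is also bounded, and hence it is constant. Thus $\E[v\Gamma]=0$, and the claim follows.

Dividing \eqref{eq:decomposition} by $\sigma^2t$ and combining the three parts, we obtain
$$\limsup_{t\to\infty}\frac{|\chi(t)|}{m(t)+\sqrt{\log t}}\leq\frac{C}{\sqrt K}.$$
It remains to let $K\to\infty$. \qed

\section{Proofs of the theorems}\label{sect:theorems}

We start with two estimates which hold when $\hb\geq0$. Let $\eps>0$ and $F=\hb+\eps$, and evaluate all fields at time $t$. We have
$$\E[u(Bu+\eps u+2M)]+\sigma^2tg(\eps)=\E\big(F^{1/2}\star u+F^{-1/2}\star M\big)^2\geq0 .$$
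Together with \eqref{eq:energy}, this gives
\begin{equation}\label{eq:upper_exact}
2rI(t)\leq H\,\E\eta(t)-2\,\E[u(t)z]+\sigma^2tg(\eps)+\eps\,\E u(t)^2 .
\end{equation}
Since $-u(t)\leq rt$, Lemma~\ref{lem:bounds}(a) yields
\begin{equation}\label{eq:upper}
\om(t)\leq C\big(1+g(\eps)+\eps t\big),\qquad t\geq1 .
\end{equation}
Next, \eqref{eq:centred} implies $u=F^{-1}\star(V-M+\eps u)$. Hence
$$\E[uM]=-\sigma^2tg(\eps)+\E[V(F^{-1}\star M)]+\eps\,\E[u(F^{-1}\star M)].$$
By \eqref{eq:levelone} and the Cauchy--Schwarz inequality, for $t\geq2$,
\begin{equation}\label{eq:chi}
|\chi(t)-g(\eps)|\leq C\Big(\int\frac{dk}{(\hb+\eps)^2}\Big)^{1/2}\Big((1+m(t))\sqrt{\frac{\log t}{t}}+\eps\sqrt t\Big).
\end{equation}

\subsection{Proof of Theorem~\ref{thr:criterion}}

\textbf{Part 1. The equivalence.} If $g<\infty$, then $\hb\geq0$ by Lemma~\ref{lem:dichotomy}, and \eqref{eq:upper} with $\eps=1/t$ gives (d). Networks exist by Lemma~\ref{lem:existence}, so (d) implies (b) by Lemma~\ref{lem:compact}. Clearly (b) implies (c). If $g=\infty$, then Lemmas~\ref{lem:lower} and~\ref{lem:dichotomy} give $\om(t)\geq c\sqrt{\log t}$ for every network and large $t$. In particular, (c) implies (a).

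\textbf{Part 2. Stationary networks.} The rate $\rho_x$ exists by the ergodic theorem, and $0\leq\rho_x\leq\nu/H$ by \eqref{eq:spikes}. The function $m$ is constant, so \eqref{eq:centred} gives $\E\eta(t)=rt$. Identity \eqref{eq:balance} becomes
\begin{equation}\label{eq:stationary}
\E\Big[\frac{\eta(t)}{t}\,(Z(t)+z)\Big]=rH+\sigma^2\chi(t).
\end{equation}
With $\alpha$ from Lemma~\ref{lem:dichotomy}, we have $\int(\hb+\eps)^{-2}dk\leq C\eps^{\alpha-1}$. Taking $\eps=1/t$ in \eqref{eq:chi}, we get $|\chi(t)-g(1/t)|\leq Ct^{-\alpha/2}\sqrt{\log t}$. Therefore $\chi(t)\to g$.

Let $\Delta_t=|\eta_0(t)/t-\rho_0|$. Then $\Delta_t\to0$ a.s. By \eqref{eq:spikes}, there is a constant $C_1$ such that
$$\Delta_t\leq\min(\Delta_t,C_1)+C_1D(0,t)/t,\qquad t\geq1 .$$
The variables $Z_0(t)+z_0$ are uniformly integrable, by stationarity. Together with \eqref{eq:ZD}, this shows that $\E[\Delta_t(Z(t)+z)]\to0$. The rate $\rho$ is unchanged by a time shift, so $\E[\rho Z(t)]=\E[\rho z]$. Thus the left-hand side of \eqref{eq:stationary} tends to $2\,\E[\rho z]$, which proves \eqref{eq:weighted_mean}.

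\textbf{Part 3. The case $\hb>0$.} Take any network. By Lemma~\ref{lem:bounds}(a), if $m(t)$ is large, then $m\geq m(t)/2$ on $[t,t+cm(t)]$, and this interval is contained in $[0,Ct]$. As $I(t)=O(t)$, it follows that $m(t)=O(\sqrt t)$. Since $u=\hb^{-1}\star(V-M)$ and $\hb^{-1}$ is smooth, we get $\E|u(t)|=O(\sqrt t)$.

In a stationary network this forces $\rho_x=r$, and \eqref{eq:weighted_mean} shows that the mean potential equals $H/2+\sigma^2g/(2r)$. Lemma~\ref{lem:compact} then gives the lower bound in \eqref{eq:mean} for an arbitrary network.

For the upper bound, note that $|u_0(t)|/t\leq C(1+D(0,t)/\sqrt t)$ for $t\geq1$, and that $D(0,t)/\sqrt t$ is independent of $z$ and has a fixed law. So the variables $z_0u_0(t)/t$ are uniformly integrable, and $\E[u(t)z]=o(t)$. Also $\E\eta(t)/t\to r$. Letting $\eps\to0$ in \eqref{eq:upper_exact}, dividing by $2rt$ and letting $t\to\infty$ completes the proof. \qed

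\subsection{Proof of Theorem~\ref{thr:pattern}}

The left-hand side of \eqref{eq:balance} is non-negative. Hence, for $t\geq1$,
\begin{equation}\label{eq:differential}
tm(t)-2I(t)\geq-Ct\,(1+|\chi(t)|).
\end{equation}
The Cauchy--Schwarz inequality gives $|\chi(t)|\leq C\sqrt t$. Since $I'=m$ a.e., we obtain $(I(t)/t^2)'\geq-Ct^{-3/2}$. So the function $I(t)/t^2-2Ct^{-1/2}$ is non-decreasing on $[1,\infty)$. It is bounded by Lemma~\ref{lem:bounds}(a). Denote its limit by $\gamma/2$. Then $\gamma\geq0$, $I(t)/t^2\to\gamma/2$, and
\begin{equation}\label{eq:Ibound}
I(t)\leq\frac{\gamma t^2}{2}+2Ct^{3/2},\qquad t\geq1 .
\end{equation}
Lemma~\ref{lem:bounds}(a) also shows that, for every $\delta\in(0,1)$,
$$\Big|\frac{I(t+\delta t)-I(t)}{\delta t^2}-\frac{m(t)}{t}\Big|\leq C\Big(\delta+\frac1t\Big).$$
Letting $t\to\infty$ and then $\delta\to0$, we get $m(t)/t\to\gamma$.

Suppose that $\gamma=0$. Then Lemma~\ref{lem:response} applies. Since $\hb$ takes a negative value, Theorem~\ref{thr:criterion} gives $I(t)\geq ct\sqrt{\log t}$ for large $t$. The right-hand side of \eqref{eq:differential} is therefore $o(tm(t)+I(t))$. It follows that $tI'(t)\geq\frac74I(t)$ for almost all large $t$, and so $I(t)\geq ct^{7/4}$. This contradicts \eqref{eq:Ibound}. Hence $\gamma>0$.

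Now $tm(t)-2I(t)=o(t^2)$, so \eqref{eq:balance} gives $\E[\eta(t)Z(t)]=o(t^2)$. In particular,
\begin{equation}\label{eq:complementary}
\frac{\eta_0(t)}{t}\cdot\frac{Z_0(t)}{t}\to0\quad\text{in probability.}
\end{equation}
The variables $V_0(t)/t$ and $\eta_0(t)/t$ are bounded in $L^2$. By \eqref{eq:dynamics}, their means tend to $\gamma$ and $(\nu+\gamma)/\hb(0)>r$, respectively. By the Cauchy--Schwarz inequality, and since $Z\geq V$, the events $\{Z_0(t)\geq\gamma t/2\}$ and $\{\eta_0(t)\geq rt/2\}$ have probabilities bounded away from zero for large $t$. Together with \eqref{eq:complementary}, this proves \eqref{eq:split}.

Finally, \eqref{eq:energy} gives $\E[u(t)Bu(t)]=-2rI(t)+O(t^{3/2})$. Hence
$$\int\hb\,d\mu_{u(t)/t}\to-r\gamma<0 .$$
Since $\hb$ is bounded, the mass of $\{\hb<0\}$ is bounded away from zero for large $t$. \qed

\subsection{Proofs of Theorem~\ref{thr:critical} and Corollary~\ref{cor:nn}}

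\textbf{Dimension one.} We have $g(\eps)\leq C\eps^{-(2p-1)/(2p)}$ for small $\eps$. The upper bound follows from \eqref{eq:upper} with $\eps=t^{-2p/(4p-1)}$.

For the lower bound, let $k_0$ be a zero of order $2p$. Fix a smooth compactly supported function $f\not\equiv0$, and for large $\ell$ put $\varphi_x=e^{ik_0x}f(x/\ell)$. We have $\sum_yb(y)e^{-ik_0y}y^j=0$ for $0\le j<2p$, so Taylor's formula gives $\sum_x|(B\varphi)_x|\leq C\ell^{1-2p}$. By \eqref{eq:centred},
$$\sum_x\varphi_xM_x(t)=\sum_x\varphi_xV_x(t)-\sum_x(B\varphi)_xu_x(t).$$
The left-hand side is a centred complex Gaussian variable with second moment of order $t\ell$. Taking expected absolute values, we get
$$c\sqrt{t\ell}\leq C\ell\,(m(t)+m(0))+Ct\ell^{1-2p}.$$
Let $\ell=Kt^{1/(4p-1)}$, with $K$ so large that the last term is at most half of the left-hand side. Then $m(t)\geq ct^{(2p-1)/(4p-1)}$ for large $t$, and the same bound follows for $\om$.

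\textbf{Dimension two.} There are finitely many zeros, and near each of them $\hb$ is comparable to the squared distance from it. So $g(\eps)$ is of order $\log(1/\eps)$, and $\int(\hb+\eps)^{-2}dk\leq C/\eps$. The upper bound follows from \eqref{eq:upper} with $\eps=1/t$.

Taking $\eps=(\log t)/t$ in \eqref{eq:chi}, we get
$$\chi(t)\geq c\log t-C\big(m(t)+\sqrt{\log t}\big)$$
for large $t$. On the other hand, \eqref{eq:spikes} and \eqref{eq:ZD} give $\E[\eta(t)(Z(t)+z)]\leq Ct(1+m(t))$. So \eqref{eq:balance} yields $\chi(t)\leq C(1+m(t)+\om(t))$. Therefore $m(t)+\om(t)\geq c\log t$ for large $t$. The average of the left-hand side over $[T/2,T]$ is at most $4\om(T)$, and the lower bound follows. \qed

\textbf{Nearest neighbours.} Here $\hb(k)=H+2a\sum_i\cos k_i$, and all critical points of $\hb$ have non-singular Hessians. If $a<a_c$, then $\hb>0$. If $a=a_c$, then $\hb\geq0$ and its only zero is $(\pi,\dots,\pi)$, so $g<\infty$ if and only if $d\geq3$. Parts (a) and (b) of the corollary follow from Theorems~\ref{thr:criterion} and~\ref{thr:critical}, together with Fatou's lemma and the inequality $\hb\geq(a/a_c)(H+2a_c\sum_i\cos k_i)$ for $a\leq a_c$.

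If $a>a_c$, then $\hb$ takes negative values. Its critical values are $H\pm2a$ for $d=1$, and $H$ and $H\pm4a$ for $d=2$. None of them is zero. Thus \eqref{eq:ND} holds in every dimension, and Theorem~\ref{thr:pattern} applies. \qed

\appendix
\section*{Appendix}
\section*{Proof of Lemma~\ref{lem:existence}}

We adapt the percolation construction of Harris (1972). Let
$$R_x=\Big\{t\geq0:\ X_x(t)=\min_{s\leq t}X_x(s)\leq-z_*\Big\}.$$
In any solution of \eqref{eq:dynamics}, the process $Z_x-X_x$ is non-decreasing and is at least $z_*$. Since $Z_x\geq0$, the equality $Z_x(t-)=0$ implies $t\in R_x$. Thus neuron $x$ can spike only at times in $R_x$, whatever the other neurons do.

The sets $R_x$ are closed, independent and identically distributed, and any given time a.s.\ does not belong to them. So the probability that $R_x$ meets $[t-\delta,t+\delta]$ tends to zero with $\delta$, for each $t$. By compactness, the convergence is uniform in $t\in[0,T]$, for any fixed $T$.

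Join $x\neq y$ by an edge if $b(x-y)>0$. This graph has bounded degree. Divide $[0,T]$ into intervals $J_1,\dots,J_n$, and call $x$ open for $J_j$ if $R_x$ meets the closure of $J_j$. If the intervals are short enough, then for each $j$ all clusters of open sites are a.s.\ finite. During $J_j$, a cluster receives no signals from outside.

For a finite set $\Lambda\subset\ZZ^d$, consider the system in which only the neurons of $\Lambda$ are present. It is constructed from one hitting time of zero to the next. By the strong Markov property and the independence of the Brownian motions, a.s.\ two potentials never reach zero together, and a potential that reaches zero would at once take negative values if there were no spike. The spike times do not accumulate, by the argument for \eqref{eq:spikes}.

We show by induction on $j$ that, for each $x$, the path of $\eta_x$ up to the end of $J_j$ is the same for all sufficiently large $\Lambda$. If this holds for $j-1$, then each potential at the start of $J_j$ is the same for all large $\Lambda$. A site that is not open does not spike during $J_j$. The spikes of an open site during $J_j$ are determined by the starting potentials and the Brownian paths in its finite cluster. This completes the induction.

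The limit as $\Lambda\uparrow\ZZ^d$ is adapted to $z$ and $W$, commutes with translations, and satisfies the conditions defining a network. Finally, take any other network with the same $z$ and $W$, and suppose that it agrees with this one at the start of $J_j$. Within a cluster, no neuron can spike before the first hitting time of zero. At that time exactly one neuron is at zero, and it must spike in order to stay non-negative. Repeating this finitely many times, we see that the two networks agree on $J_j$. This proves uniqueness. \qed

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{1pt}}
\item Atiyah, M. F. (1970). Resolution of singularities and division of distributions. \textit{Comm. Pure Appl. Math.} 23, 145--150.
\item Cornfeld, I. P., Fomin, S. V. and Sinai, Ya. G. (1982). \textit{Ergodic Theory}. Springer.
\item Cottrell, M. (1992). Mathematical analysis of a neural network with inhibitory coupling. \textit{Stochastic Process. Appl.} 40, 103--126.
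\item Cottrell, M. and Turova, T. S. (2000). Use of an hourglass model in neuronal coding. \textit{J. Appl. Probab.} 37, 168--186.
\item Ferrari, P. A., Galves, A., Grigorescu, I. and L\"ocherbach, E. (2018). Phase transition for infinite systems of spiking neurons. \textit{J. Stat. Phys.} 172, 1564--1575.
\item Fricker, C., Robert, P., Saada, E. and Tibi, D. (1994). Analysis of some networks with interaction. \textit{Ann. Appl. Probab.} 4, 1112--1128.
\item Gerstein, G. L. and Mandelbrot, B. (1964). Random walk models for the spike activity of a single neuron. \textit{Biophys. J.} 4, 41--68.
\item Goncalves, B. (2021). An interacting neuronal network with inhibition: theoretical analysis and perfect simulation. arXiv:2110.06714.
\item Harris, T. E. (1972). Nearest-neighbor Markov interaction processes on multidimensional lattices. \textit{Adv. Math.} 9, 66--89.
\item Karpelevich, F. I., Malyshev, V. A. and Rybko, A. N. (1995). Stochastic evolution of neural networks. \textit{Markov Process. Related Fields} 1, 141--161.
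\item Last, G. and Stamer, H. (1999). Recurrence and transience properties of some neural networks: an approach via fluid limit models. \textit{Queueing Syst.} 32, 99--130.
\item Monderer, D. and Shapley, L. S. (1996). Fictitious play property for games with identical interests. \textit{J. Econom. Theory} 68, 258--265.
\item Prasolov, T. (2018). Stochastic stability of a system of perfect integrate-and-fire inhibitory neurons. arXiv:1809.08878.
\item Sankararaman, A., Baccelli, F. and Foss, S. (2019). Interference queueing networks on grids. \textit{Ann. Appl. Probab.} 29, 2929--2987.
\item Stein, E. M. (1993). \textit{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}. Princeton University Press.
\end{list}

\end{document}
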